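# All-order PAC-Bayes bounds for model averaging under misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order PAC-Bayes bound of Masegosa credits a model average with part of its Jensen gap, and the omitted part does not shrink with the sample size. We expand the gap as an exact series whose first term already dominates the second-order correction. We then prove a PAC-Bayes bound containing every term of the series, with the same coefficient on the KL divergence as the second-order bound. This determines, up to a universal constant, the worst-case generalization gap of the posterior predictive distribution. For log-losses with range $b\ge1$, divergence budget $1\le K\le n$ and empirical relative second moment of the likelihoods at most $v$, the gap is
$$(2+b-\ln v_*)\sqrt{v_*K/n},\qquad v_*=\min\{v,n/K\}.$$
Bounds built on the multi-sample PAC$^m$ loss can be worse by a factor of order $\sqrt b$, even with the best $m$ and the smallest valid complexity term. We also give a computable bound that allows individual likelihoods to vanish or be unbounded.

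## 1 Introduction

When no model in a family is correct, an average of several models can predict much better than the best one. Under the log-loss, the benefit of averaging is the Jensen gap: the mean loss of the models minus the loss of their mixture. Classical PAC-Bayes bounds [15, 2] discard this gap. Masegosa [1] recovered part of it with a variance term, and used the resulting bound to explain why diversity helps in variational and ensemble methods.

The variance term is an expectation over two models drawn from the posterior. Recovering more of the gap requires more draws, and the usual change of measure charges one KL divergence for each draw. We show how to use all numbers of draws together while paying for the divergence once.

**Contributions:** We prove an all-order PAC-Bayes bound (Theorem 3), which removes the asymptotic slack of the second-order bound and needs no upper bound on the likelihood. For log-losses with range $b$, the same argument bounds the predictive risk by its exact empirical counterpart (Theorem 4). In simplified form, with probability $1-\xi$ and for all posteriors $\rho$,
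$$CE(\rho)\le \widehat{CE}(\rho)+19(b+2)\sqrt{\frac{\hat v(\rho)\max\{1,KL(\rho,\pi)\}}{n}}+b\sqrt{\frac{\ln(1/\xi)}{2n}}.$$
Here $\hat v(\rho)-1$ is the relative variance of the likelihood under $\rho$, averaged over the sample. Thus a model average obeys the classical bound with effective sample size $n/\hat v(\rho)$. The full form of Theorem 4 is optimal in the range, variance, divergence and sample size jointly (Theorem 5). Multi-sample losses cannot attain it (Theorem 6).

## 2 Relevant prior work

The closest work is [1], whose main bound we recall as Theorem 1. Futami et al. [3] replace its variance of likelihoods by a weighted variance of log-likelihoods. Morningstar, Alemi and Dillon [4] use the log-loss of an average of $m$ posterior draws. Each of these losses leaves part of the Jensen gap out. In [4] that part decreases with $m$, but the moment term of the bound grows with $m$.

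The exact predictive loss can be treated by contraction, as Rakhlin, Panchenko and Mukherjee [8] do for mixture estimation. Combined with the Rademacher complexity of a KL ball [9], this gives a gap of order $e^b\sqrt{K/n}$. Theorem 4 replaces $e^b$ by at most $(b+2)\sqrt{\hat v}$, and by at most $2e^{b/2}$ whatever the variance.

Predictively oriented posteriors minimize the exact empirical predictive loss plus a divergence penalty. For the logarithmic score, the guarantees of McLatchie et al. [5] take a uniform convergence rate as an assumption. Javeed et al. [6] give a dual formulation and an excess-risk decomposition. Vassend [7] obtains a PAC-Bayes bound for finitely many models, assuming that a supremum of Jensen gaps is sub-Gaussian. Work on aggregation [10, 11] bounds the risk of particular estimators over a finite dictionary, and [11] does so without bounded density ratios in the well-specified case. Our bounds hold simultaneously over posteriors, however they were computed.

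Our proofs borrow four ideas: losses on tuples of models [1, 4], symmetrization with an offset [12], vector contraction [13], and the monotonicity of information per sample that underlies Han's inequality [14]. We prove the versions we need.

## 3 Background

The sample $D=(x_1,\dots,x_n)$ is i.i.d. from an arbitrary distribution $\nu$. The likelihood $p(x|\theta)$ is jointly measurable, $\Theta$ is a standard Borel space, and the prior $\pi$ does not depend on $D$. For a distribution $\rho$ on $\Theta$, let $p_\rho(x)=\mathbb E_\rho\, p(x|\theta)$ and
$$CE(\rho)=-\mathbb E_\nu\ln p_\rho(x),\qquad L(\theta)=-\mathbb E_\nu\ln p(x|\theta).$$
The Jensen gap at $x$ is $\mathbb J(\rho,x)=\ln p_\rho(x)-\mathbb E_\rho\ln p(x|\theta)$. Dropping the argument $x$ means averaging over $\nu$, and a hat means averaging over the sample. So
$$CE(\rho)=\mathbb E_\rho L-\mathbb J(\rho),\qquad \widehat{CE}(\rho)=\mathbb E_\rho\hat L-\hat{\mathbb J}(\rho).$$
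We consider posteriors with $KL(\rho,\pi)<\infty$. Statements involving $\mathbb E_\rho L$ or $\mathbb E_\rho\hat L$ concern those for which the defining integrals converge absolutely.

Some of our results use the following assumption.

**Assumption 1.** There are $M,b>0$ such that, for $\nu$-almost every $x$, we have $Me^{-b}\le p(x|\theta)\le M$ for all $\theta$.

### 3.1 First-order and second-order bounds

The Donsker–Varadhan inequality states that $\mathbb E_\rho f\le KL(\rho,\pi)+\ln\mathbb E_\pi e^f$. Define
$$\psi(c,n)=\ln\mathbb E_\pi\mathbb E_D\,e^{cn(L(\theta)-\hat L(\theta))}.$$
When this is finite, the inequality gives a random variable $Z_0$ with $\mathbb Ee^{Z_0}=1$ such that, for all $\rho$,
$$\mathbb E_\rho L\le\mathbb E_\rho\hat L+\frac{KL(\rho,\pi)+\psi(c,n)+Z_0}{cn}.\tag{1}$$
This is the first-order bound of [2]. Under Assumption 1, Hoeffding's lemma gives $\psi(c,n)\le c^2nb^2/8$.

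**Theorem 1** ([1, Theorem 3]). *Suppose the likelihood is bounded above, and let*
$$\mathbb V(\rho,x)=\frac{\operatorname{Var}_\rho p(x|\theta)}{2\sup_\theta p(x|\theta)^2}.$$
*For $c>0$ and $\xi\in(0,1)$, with probability at least $1-\xi$, every $\rho$ satisfies*
$$CE(\rho)\le\mathbb E_\rho\hat L-\hat{\mathbb V}(\rho)+\frac{KL(\rho,\pi)+\frac12\ln\frac1\xi+\frac12\psi'(c,n)}{cn},$$
*where $\psi'(c,n)\ge0$ is the analogue of $\psi(2c,n)$ for a loss on pairs of models.*

## 4 Second-order bounds are suboptimal for generalization

We always have $\mathbb V\le1/8$, whereas the Jensen gap can be arbitrarily large. This affects the minimizer of the bound as well as its value.

Take two models on a two-point space, $(1-\delta,\delta)$ and $(\delta,1-\delta)$, with $b=\ln\frac{1-\delta}{\delta}\ge2$. Let $\nu=(2/3,1/3)$. Moving weight $t$ from the first model to the second raises $\mathbb E_\rho L$ by $tb/3$ and earns a variance term of at most $t/2$. So $\mathbb E_\rho L-\mathbb V(\rho)$ is minimized by the first model alone, whose risk exceeds $b/3$. The uniform mixture has risk $\ln2$. Even with unlimited data, the excess risk of the second-order method can therefore be arbitrarily large.

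## 5 All-order PAC-Bayes bounds

We expand the Jensen gap one log-likelihood level at a time. For $z\in\mathbb R$ and $k\ge1$, put
$$A_z(\rho,x)=\rho\{\theta:p(x|\theta)>e^z\},\qquad B_z(\rho,x)=\mathbb E_\rho\big(1-e^{-z}p(x|\theta)\big)_+,$$
$$\mathbb V_k(\rho,x)=\int_{\mathbb R}A_z(\rho,x)\,B_z(\rho,x)^k\,dz.$$
The term $\mathbb V_k$ is nonnegative and is an expectation over $k+1$ independent models.

**Theorem 2 (All-order oracle identity).** *Whenever $\mathbb E_\rho|\ln p(x|\theta)|<\infty$,*
$$\mathbb J(\rho,x)=\sum_{k\ge1}\mathbb V_k(\rho,x)\qquad\text{and}\qquad\mathbb V_1(\rho,x)\ge\mathbb V(\rho,x).$$
*In particular, $CE(\rho)=\mathbb E_\rho L-\sum_{k\ge1}\mathbb V_k(\rho)$.*

The proof is in Appendix A.1.

High orders are harder to estimate, so the empirical bound discounts them geometrically. Fix a probability density $w$ on $\mathbb R$, which acts as a prior on the levels $z$, and set
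$$\hat{\mathbb J}_{c,w}(\rho)=\frac1n\sum_{i=1}^n\int_{\{w>0\}}\sum_{k\ge1}e^{-30ck/w(z)}A_z(\rho,x_i)B_z(\rho,x_i)^k\,dz.$$

**Theorem 3 (All-order PAC-Bayes bound).** *Fix $w$, $\xi\in(0,1)$ and $c>0$ with $\psi(2c,n)<\infty$. With probability at least $1-\xi$, every $\rho$ satisfies*
$$CE(\rho)\le\mathbb E_\rho\hat L-\hat{\mathbb J}_{c,w}(\rho)+\frac{KL(\rho,\pi)+\ln\frac1\xi+\frac12\psi(2c,n)}{cn}.$$

*Proof sketch.* At each level $z$, a contraction argument replaces the sampling noise by Gaussian noise that is independent across the orders $k$. An information inequality then handles all orders with a single KL divergence. The full proof is in Appendices A.2 and A.3. ∎

This bound has no asymptotic slack. Suppose that $w>0$ everywhere, $c_n\to0$, $nc_n\to\infty$ and $\psi(2c_n,n)=o(nc_n)$. For any fixed $c$ we eventually have $\hat{\mathbb J}_{c,w}\le\hat{\mathbb J}_{c_n,w}\le\hat{\mathbb J}$. By the law of large numbers and monotone convergence, the right side tends almost surely to $CE(\rho)$ for each fixed $\rho$. The right side of Theorem 1 has limit inferior at least $CE(\rho)+\mathbb J(\rho)-\mathbb V(\rho)$.

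Under Assumption 1, take $w$ uniform on $[\ln M-b,\ln M]$. Theorem 3 then gives
$$CE(\rho)\le\mathbb E_\rho\hat L-\sum_{k\ge1}e^{-30cbk}\,\hat{\mathbb V}_k(\rho)+\frac{KL(\rho,\pi)+\ln\frac1\xi}{cn}+\frac{cb^2}{4}.\tag{2}$$
The term $k=1$ is at least $\hat{\mathbb V}(\rho)-4cb$. So when $c\to0$ and $cn\to\infty$, that term alone recovers Theorem 1 up to an error that vanishes uniformly in $\rho$. Every further term improves on it.

The cost of discounting is governed by the relative second moment
$$v(\rho,x)=\frac{\mathbb E_\rho\,p(x|\theta)^2}{p_\rho(x)^2}.$$
It equals 1 when the models agree at $x$. For a uniform ensemble it is at most the number of members.

**Lemma 1.** *Under Assumption 1, write $v=v(\rho,x)$. Then $1\le v\le e^b$ and*
$$\sum_{k\ge1}k\,\mathbb V_k(\rho,x)\le(v-1)\left(b-\ln v+\tfrac12\right).$$

The proof is in Appendix A.4. For $1\le v\le e^b$ and $1\le K\le n$, define
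$$\mathcal E(v,K)=(2+b-\ln v_*)\sqrt{\frac{v_*K}{n}},\qquad v_*=\min\Big\{v,\frac nK\Big\}.$$
Note that $\mathcal E(v,K)\le\min\{(b+2)\sqrt v,\ 2e^{b/2}\}\sqrt{K/n}$.

**Theorem 4 (PAC-Bayes bound for the exact predictive loss).** *Let $K_\rho=\max\{1,KL(\rho,\pi)\}$. Under Assumption 1, with probability at least $1-\xi$, every $\rho$ with $K_\rho\le n$ satisfies*
$$CE(\rho)\le\widehat{CE}(\rho)+19\,\mathcal E\big(\hat v(\rho),K_\rho\big)+b\sqrt{\frac{\ln(1/\xi)}{2n}}.$$

*Proof sketch.* We choose the discount at each level to balance Lemma 1 against the divergence. The full proof is in Appendix A.5. ∎

For $K_\rho>n$ the trivial bound $CE-\widehat{CE}\le b$ applies. The right side of Theorem 4 is computable from the sample and has no tuning parameter.

Appendix C.1 of [1] leaves open a PAC-Bayes guarantee for a tighter variance term $\hat{\mathbb V}_T$, which satisfies $\hat{\mathbb V}_T\le\hat{\mathbb J}$. Theorem 4 supplies one for bounded log-losses, since $\widehat{CE}\le\mathbb E_\rho\hat L-\hat{\mathbb V}_T$.

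At a logarithmic cost, the range condition is needed only for the mixture.

**Corollary 1.** *Make no assumption on the likelihood. Fix $b>0$ and a positive measurable function $q$. With probability at least $1-\xi$,*
$$\mathbb E_\nu\ln\frac{q(x)}{p_\rho(x)}\le\frac1n\sum_{i=1}^n\ln\frac{q(x_i)}{p_\rho(x_i)}+21(b+2\ln n+3)\sqrt{\frac{\hat v(\rho)K_\rho+\ln(1/\xi)}{n}}$$
*for every $\rho$ such that $p_\rho\ge q$ everywhere and $p_\rho(x_i)\le e^bq(x_i)$ for all $i$.*

The proof is in Appendix A.6. The second condition can be checked on the sample. If $0<p_\pi<\infty$, the first holds with $q=p_\pi/n$ whenever $\rho\ge\pi/n$, and the corollary then certifies the improvement over the prior predictive. It applies even when models in the support of $\rho$ assign zero likelihood to observations, in which case the first-order, second-order and PAC$^m$ losses can all be infinite.

## 6 Learning by minimizing all-order PAC-Bayes bounds

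Bound (2) suggests minimizing
$$F(\rho)=\mathbb E_\rho\hat L-\sum_{k\ge1}e^{-30cbk}\,\hat{\mathbb V}_k(\rho)+\frac{KL(\rho,\pi)}{cn}$$
over a family $\mathcal Q$ of variational posteriors or ensembles. The series needs no truncation, because at each level it sums to $\gamma A_zB_z/(1-\gamma B_z)$ with $\gamma=e^{-30cb}$.

**Corollary 2.** *Under Assumption 1, let $\hat\rho$ minimize $F$ over $\mathcal Q$. For each fixed $\rho\in\mathcal Q$, with probability at least $1-2\xi$,*
$$CE(\hat\rho)\le CE(\rho)+30cb\big(b+\tfrac12\big)\big(v(\rho)-1\big)+\frac{cb^2}4+\frac{KL(\rho,\pi)+\ln\frac1\xi}{cn}+b\sqrt{\frac{\ln(1/\xi)}{2n}}.$$

The proof is in Appendix A.6. With $c=1/(b\sqrt n)$, the method competes with every fixed mixture in $\mathcal Q$ at rate $n^{-1/2}$. In particular, it avoids the failure in Section 4.

## 7 Optimality

A *problem* consists of a likelihood, a prior and a data distribution. The next result shows that the complexity term of Theorem 4 can be improved only by a constant factor.

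**Theorem 5.** *Let $b\ge1$, $1\le v\le e^b$ and $1\le K\le n$. There is a problem satisfying Assumption 1 in which, with probability at least $1/16$, some $\rho$ has $KL(\rho,\pi)\le K$, $\hat v(\rho)\le v$ and*
$$CE(\rho)\ge\widehat{CE}(\rho)+\tfrac1{60}\,\mathcal E(v,K).$$

The proof is in Appendix A.7.

One might hope to reach the same accuracy through a better analysis of the PAC$^m$ loss of [4],
$$\hat L_m(\rho)=-\frac1n\sum_{i=1}^n\mathbb E_{\rho^{\otimes m}}\ln\Big(\frac1m\sum_{j=1}^mp(x_i|\theta_j)\Big).$$
This is impossible with any complexity term that depends only on $m,n,K,b$.

**Theorem 6.** *Let $n$ exceed a universal constant, let $K\ge1$, and let $3\ln n\le b\le(n/K)^{1/4}$. Suppose that the numbers $\Delta_m$ have the following property. For each $m$ and each problem satisfying Assumption 1, with probability at least $0.95$,*
$$CE(\rho)\le\hat L_m(\rho)+\Delta_m\quad\text{for all }\rho\text{ with }KL(\rho,\pi)\le K.$$
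*Then there are such a problem and a $\rho$ with $KL(\rho,\pi)=K$ for which, with probability at least $1/2$,*
$$\hat v(\rho)\le7\qquad\text{and}\qquad\inf_m\big\{\hat L_m(\rho)+\Delta_m\big\}\ge\widehat{CE}(\rho)+\frac{b^{3/2}}{8000}\sqrt{\frac Kn}.$$

The proof is in Appendix A.8. On the same samples, the bound of Theorem 4 is $\widehat{CE}(\rho)+O(b\sqrt{K/n})$. At $b=(n/K)^{1/4}$, its remainder is of order $(K/n)^{1/4}$, against at least order $(K/n)^{1/8}$ for the multi-sample bound.

## 8 Discussion

Diversity among the models enters the analysis twice. It lowers the empirical predictive loss by the whole Jensen gap, and it reduces the effective sample size by the factor $\hat v(\rho)$. Theorems 4 and 5 identify the worst-case size of the second effect.

We have not optimized the constants. The higher orders in (2) matter when $cb$ is small, and we claim no numerical improvement over Theorem 1 at the Bayesian temperature $c=1$. We do not know whether the term $\ln n$ in Corollary 1 is necessary.

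## References

[1] A. R. Masegosa. Learning under model misspecification: Applications to variational and ensemble methods. NeurIPS, 2020. arXiv:1912.08335.

[2] P. Germain, F. Bach, A. Lacoste, S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. NeurIPS, 2016.

[3] F. Futami, T. Iwata, N. Ueda, I. Sato, M. Sugiyama. Loss function based second-order Jensen inequality and its application to particle variational inference. arXiv:2106.05010, 2021.

[4] W. R. Morningstar, A. A. Alemi, J. V. Dillon. PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime. AISTATS, 2022.

[5] Y. McLatchie, B.-E. Chérief-Abdellatif, D. T. Frazier, J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.

[6] A. Javeed, D. P. Kouri, T. Portone, R. White. Duality and error for predictively oriented inference. arXiv:2608.10592, 2026.

[7] O. B. Vassend. A divergence-based method for weighting and averaging model predictions. arXiv:2604.24172, 2026.

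[8] A. Rakhlin, D. Panchenko, S. Mukherjee. Risk bounds for mixture density estimation. ESAIM: Probability and Statistics, 2005.

[9] S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. NeurIPS, 2008.

[10] A. S. Dalalyan, M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

[11] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[12] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[13] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

[14] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.

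[15] D. McAllester. PAC-Bayesian model averaging. COLT, 1999.

## Appendix A: Proofs

The proofs of the upper bounds never use that $p(\cdot|\theta)$ integrates to one. In those proofs we may therefore rescale under Assumption 1 so that $1\le p\le e^b$.

### A.1 Proof of Theorem 2

Fix $x$ and write $p=p(x|\theta)$ with $\theta\sim\rho$. Let
$$G(z)=\ln\mathbb E\min(p,e^z)-\mathbb E\min(\ln p,z).$$
Both expectations are locally Lipschitz in $z$. The first equals $e^z(1-B_z)$ and has derivative $e^zA_z$ almost everywhere. The second has derivative $A_z$. Hence, almost everywhere,
$$G'(z)=\frac{A_z}{1-B_z}-A_z=\sum_{k\ge1}A_zB_z^k.$$
As $z\to\infty$, monotone convergence gives $G(z)\to\mathbb J(\rho,x)$. As $z\to-\infty$, dominated convergence gives $G(z)=\ln(1-B_z)+\mathbb E(z-\ln p)_+\to0$. Integrating $G'$ proves the identity.

Let $p'$ be an independent copy of $p$. Using $-\ln(1-y)-y\ge y^2/2$ with $y=1-p'/p$, we get
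$$\mathbb V_1(\rho,x)=\mathbb E\Big[\mathbf 1_{\{p>p'\}}\Big(\ln\frac p{p'}-1+\frac{p'}p\Big)\Big]\ge\frac{\mathbb E(p-p')_+^2}{2\sup_\theta p(x|\theta)^2}=\mathbb V(\rho,x).\qquad∎$$

### A.2 Three lemmas

The first lemma shows that tuples of different sizes can share one KL divergence, provided that they see independent noise.

**Lemma A.1.** *Let $Y_1,\dots,Y_N$ be independent. For each $m$, let $\zeta_m(Y_m,\theta_{1:m})$ be bounded in absolute value by an integrable function of $Y_m$, and suppose that $\mathbb Ee^{\zeta_m(Y_m,\theta_{1:m})}\le1$ for every $\theta_{1:m}\in\Theta^m$. Then, for any finite set $\mathcal R$ of posteriors,*
$$\mathbb E\exp\max_{\rho\in\mathcal R}\Big\{\sum_{m=1}^N\frac1m\mathbb E_{\rho^{\otimes m}}\zeta_m(Y_m,\theta_{1:m})-KL(\rho,\pi)\Big\}\le1.$$

*Proof.* Let $S(Y)$ be the maximum, and let $T=T(Y)$ index a maximizer $\rho_T$. Let $P=\bigotimes_mP_m$ be the law of $Y$, and let $Q$ be a law with bounded density with respect to $P$. Draw $Y\sim Q$, and then draw $\theta_0,\theta_1,\dots$ i.i.d. from $\rho_T$. All mutual informations below refer to this joint law. They are finite because $T$ takes finitely many values.

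Apply the Donsker–Varadhan inequality conditionally on $(Y_{<m},\theta_{1:m})$:
$$\mathbb E\zeta_m\le\mathbb E\,KL(Q_{Y_m|Y_{<m},\theta_{1:m}},P_m)=I(Y_m;\theta_{1:m}\mid Y_{<m})+\mathbb E\,KL(Q_{Y_m|Y_{<m}},P_m).\tag{3}$$
The last terms are nonnegative, and their sum over $m$ is $KL(Q,P)$.

For any function $W$ of $Y$, exchangeability and conditional independence give
$$I(T;\theta_{j+1}\mid\theta_{1:j},W)=I(T;\theta_0\mid W)-I(\theta_{1:j};\theta_0\mid W).$$
This is nonincreasing in $j$. By the chain rule, $I(T;\theta_{1:m}\mid W)/m$ is therefore nonincreasing in $m$.

Put $u_m=I(T;\theta_{1:m}\mid Y_{<m})/m$. Since the $\theta_j$ are independent of $Y$ given $T$, the chain rule and this monotonicity give
$$\frac1mI(Y_m;\theta_{1:m}\mid Y_{<m})=u_m-\frac1mI(T;\theta_{1:m}\mid Y_{\le m})\le u_m-u_{m+1}.$$
The sum over $m$ telescopes to at most $u_1=I(T;\theta_1)\le\mathbb E\,KL(\rho_T,\pi)$. Dividing (3) by $m$ and summing, we obtain $\mathbb E_QS\le KL(Q,P)$.

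Now take $dQ\propto e^{\min(S,t)}dP$. Then $KL(Q,P)=\mathbb E_Q\min(S,t)-\ln\mathbb E_Pe^{\min(S,t)}$, so $\mathbb E_Pe^{\min(S,t)}\le1$. Let $t\to\infty$. ∎

The second lemma is an exponential version of the one-sign step in Maurer's contraction inequality [13]. Set $\kappa=\sqrt{5/3}$.

**Lemma A.2.** *Let $\mathcal R$ be finite, $H,u:\mathcal R\to\mathbb R$ and $\Psi:\mathcal R\to\ell_2$. Suppose that, for all $\rho,\rho'$,*
$$|u(\rho)|\le\|\Psi(\rho)\|,\qquad|u(\rho)-u(\rho')|\le\|\Psi(\rho)-\Psi(\rho')\|.$$
*If $\varepsilon$ is a uniform sign and $g$ is a standard Gaussian sequence, then*
$$\mathbb E\max_\rho e^{H(\rho)+\varepsilon u(\rho)}\le\mathbb E\max_\rho e^{H(\rho)+\kappa\langle g,\Psi(\rho)\rangle}.$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\sigma(u)=e^u/(2\cosh u)$. Comparing a square with its inscribed disc gives
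$$4\Phi(y)(1-\Phi(y))=\mathbb P\big(\max(|g_1|,|g_2|)>|y|\big)\le\mathbb P(g_1^2+g_2^2>y^2)=e^{-y^2/2}.$$
Since $\sigma'=2\sigma(1-\sigma)$, the derivative of $\Phi^{-1}\circ\sigma$ is at most $1/(2\varphi(0))<\kappa$.

Use subscripts $\pm$ for the values at maximizers of $H\pm u$. The left side of the claim equals
$$e^{H_+}\cosh(u_+)\,\sigma(u_+)+e^{H_-}\cosh(u_-)\,(1-\sigma(u_-)).$$
Let $P_\pm$ be the law of $g+\kappa\Psi_\pm$. For every event $E$, the right side is at least
$$e^{H_++\kappa^2\|\Psi_+\|^2/2}P_+(E)+e^{H_-+\kappa^2\|\Psi_-\|^2/2}(1-P_-(E)).$$
Choose $E$ to be a half-space with inward normal $\Psi_+-\Psi_-$ (any normal if this vector is zero) and $P_-(E)=\sigma(u_-)$. Then
$$P_+(E)=\Phi\big(\Phi^{-1}(\sigma(u_-))+\kappa\|\Psi_+-\Psi_-\|\big)\ge\sigma(u_+).$$
Finally, $\cosh u_\pm\le e^{u_\pm^2/2}\le e^{\kappa^2\|\Psi_\pm\|^2/2}$. ∎

The third lemma is the all-order bound at a single level.

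**Lemma A.3.** *Let $\alpha,\beta\ge0$ be measurable functions of $(x,\theta)$ with $\alpha+\beta\le1$. Put $A=\mathbb E_\rho\alpha$, $B=\mathbb E_\rho\beta$ and $T_k(\rho,x)=AB^k$. For each $\lambda>0$ there is a random variable $Z=Z(D)$ with $\mathbb Ee^Z\le1$ such that, for all $\rho$,*
$$\sum_{k\ge1}e^{-\lambda k}\,\hat T_k(\rho)\le\sum_{k\ge1}T_k(\rho)+\frac{15}{\lambda n}\big(KL(\rho,\pi)+Z\big).$$

*Proof.* **Step 1: an offset process.** Put $\tau=\lambda/2$, $\gamma=e^{-\tau}$, $\eta=\lambda/15$ and
$$r=\sum_{k\ge1}\gamma^kT_k,\qquad U=\sum_{k\ge1}k\gamma^{2k}T_k.$$
For $y\ge0$ we have $e^{-y}+ye^{-2y}\le1$ and $e^{-y}-ye^{-2y}\ge e^{-2y}$. Taking $y=\tau k$ gives
$$r+\tau U\le\sum_kT_k,\qquad r-\tau U\ge\sum_ke^{-\lambda k}T_k.$$
The claimed inequality therefore holds with
$$Z=\sup_\rho\Big\{\eta\sum_{i=1}^n\big[(r-\tau U)(\rho,x_i)-\mathbb E_\nu(r+\tau U)(\rho,x)\big]-KL(\rho,\pi)\Big\}.$$

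The functions $r$ and $U$ are bounded and are continuous in $\rho$ for total variation, uniformly in $x$. The pairs $(d\rho/d\pi,KL(\rho,\pi))$ form a separable subset of $L^1(\pi)\times\mathbb R$. So the supremum can be taken over a countable set that depends only on $\pi$. In particular, $Z$ is measurable, jointly with any parameter on which $\alpha,\beta,\lambda$ depend measurably. By monotone convergence, it suffices to prove $\mathbb Ee^Z\le1$ when $\rho$ ranges over a finite set.

Introduce an independent sample $x_{n+1},\dots,x_{2n}$ and independent uniform signs $\varepsilon_i$. Jensen's inequality and the symmetry between $x_i$ and $x_{n+i}$ give
$$\mathbb Ee^Z\le\mathbb E\exp\max_\rho\Big\{\eta\sum_{i=1}^n\varepsilon_i\big[r(\rho,x_i)-r(\rho,x_{n+i})\big]-\eta\tau\sum_{l=1}^{2n}U(\rho,x_l)-KL(\rho,\pi)\Big\}.\tag{4}$$
From now on, condition on $x_1,\dots,x_{2n}$.

**Step 2: independent noise for each order.** Define
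$$\Psi(\rho,x)=\big(\sqrt k\,\gamma^kT_k(\rho,x)\big)_{k\ge1}\in\ell_2.$$
Fix $x$, write $y=\gamma B\in[0,1)$, and use primes for a second posterior. Summing the series gives
$$\langle\Psi,\Psi'\rangle=\frac{AA'yy'}{(1-yy')^2},\qquad N:=\|\Psi\|=\frac{Ay}{1-y^2},\qquad r=(1+y)N.$$
Since $(1-yy')^2-(1-y^2)(1-y'^2)=(y-y')^2$,
$$\|\Psi-\Psi'\|^2=(N-N')^2+2NN'\frac{(y-y')^2}{(1-yy')^2}.$$
By Cauchy–Schwarz,
$$|r-r'|\le2|N-N'|+\min(N,N')\,|y-y'|\le\sqrt{9/2}\;\|\Psi-\Psi'\|.$$
Also $r\le2\|\Psi\|$. Hence the function $u(\rho)=\eta[r(\rho,x_i)-r(\rho,x_{n+i})]$ satisfies the hypotheses of Lemma A.2 with the vector $3\eta\,(\Psi(\rho,x_i),\Psi(\rho,x_{n+i}))$.

Apply that lemma to each sign in turn, conditioning on all other variables. Put $h_k=3\kappa\eta\sqrt k\,\gamma^k$, so that $h_k^2/2=\eta\tau k\gamma^{2k}$. The expectation over the signs in (4) is at most
$$\mathbb E\exp\max_\rho\Big\{\sum_{k\ge1}\sum_{l=1}^{2n}\Big(h_kg_{kl}-\frac{h_k^2}2\Big)T_k(\rho,x_l)-KL(\rho,\pi)\Big\},\tag{5}$$
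where the $g_{kl}$ are independent standard Gaussians.

**Step 3: one change of measure.** Define
$$S_k(x,\theta_{1:k+1})=\sum_{j=1}^{k+1}\alpha(x,\theta_j)\prod_{j'\ne j}\beta(x,\theta_{j'}).$$
Then $0\le S_k\le\prod_j(\alpha+\beta)(x,\theta_j)\le1$ and $\mathbb E_{\rho^{\otimes(k+1)}}S_k=(k+1)T_k$. Set $\zeta_1=0$, $Y_{k+1}=(g_{kl})_{l\le2n}$ and
$$\zeta_{k+1}=\sum_{l=1}^{2n}\Big(h_kg_{kl}-\frac{h_k^2}2\Big)S_k(x_l,\theta_{1:k+1}).$$
Because $S_k^2\le S_k$, we have $\mathbb Ee^{\zeta_{k+1}}\le1$ for every tuple. Lemma A.1 shows that (5), with the sum over $k$ truncated at any finite value, is at most 1. The series converges almost surely, so Fatou's lemma removes the truncation. ∎

### A.3 Proof of Theorem 3

For each $z$ with $w(z)>0$, apply Lemma A.3 with
$$\alpha=\mathbf 1_{\{p>e^z\}},\qquad\beta=(1-e^{-z}p)_+,\qquad\lambda=30c/w(z).$$
Call the resulting variable $Z^{(z)}$, and put $\bar Z=\ln\int e^{Z^{(z)}}w(z)\,dz$. Then $\mathbb Ee^{\bar Z}\le1$ by Tonelli's theorem, and $\int Z^{(z)}w(z)\,dz\le\bar Z$ by Jensen's inequality. Integrating over $z$ and using Theorem 2 gives, for all $\rho$,
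$$\hat{\mathbb J}_{c,w}(\rho)\le\mathbb J(\rho)+\frac{KL(\rho,\pi)+\bar Z}{2cn}.$$
Combining this with (1) at parameter $2c$ yields
$$CE(\rho)\le\mathbb E_\rho\hat L-\hat{\mathbb J}_{c,w}(\rho)+\frac{KL(\rho,\pi)+\frac12\psi(2c,n)+\frac12(Z_0+\bar Z)}{cn}.$$
By Cauchy–Schwarz, $\mathbb Ee^{(Z_0+\bar Z)/2}\le1$. Markov's inequality then gives $\frac12(Z_0+\bar Z)\le\ln\frac1\xi$ with probability at least $1-\xi$. ∎

### A.4 Proof of Lemma 1

Write $p=p(x|\theta)\in[1,e^b]$ and $t=\mathbb Ep$. Since $\mathbb Ep^2\le e^bt$, we have $1\le v\le e^b/t$, and so $\ln t\le b-\ln v$. If $t=1$, both sides of the lemma vanish. Assume $t>1$.

Let $H(s)=\mathbb E\min(p,s)$. At $s=e^z$ we have $B_z=1-H(s)/s$ and, almost everywhere, $A_z=H'(s)$. The function $H$ is concave, equals $s$ on $[0,1]$, and increases strictly until it reaches $t$. Thus $f(h)=H^{-1}(h)-h$ is convex on $[0,t)$ with $f(0)=0$, so $f(h)/h$ is nondecreasing. Changing variables,
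$$\sum_kk\mathbb V_k=\int\frac{A_zB_z}{(1-B_z)^2}\,dz=\int_1^\infty\frac{s-H(s)}{H(s)^2}H'(s)\,ds=\int_1^t\frac{f(h)}{h^2}\,dh.$$
With $p'$ an independent copy of $p$, we also have
$$\int_1^tf(h)\,dh=\int\mathbb P(p'>s)\,\mathbb E(s-p)_+\,ds=\tfrac12\mathbb E(p'-p)_+^2=\tfrac12\operatorname{Var}p.$$
The nondecreasing function $f(h)/h$ and the decreasing function $h^{-2}$ are negatively correlated under the probability measure proportional to $h\,dh$ on $[1,t]$. Therefore
$$\int_1^t\frac{f(h)}{h^2}\,dh\le\frac{\frac12\operatorname{Var}p\cdot\ln t}{\frac12(t^2-1)}=(v-1)\frac{\ln t}{1-t^{-2}}\le(v-1)\big(\ln t+\tfrac12\big).$$
The last step uses $y/(1-e^{-y})\le1+y$ with $y=2\ln t$. ∎

### A.5 Proof of Theorem 4

**Step 1: fixed budgets.** Fix $K\ge1$ and $v\in[1,e^b]$, and put $\Lambda=2+b-\ln v$. We first show that, with probability at least $1-\xi$,
$$CE(\rho)-\widehat{CE}(\rho)\le8.5\,\Lambda\sqrt{\frac{vK}n}+b\sqrt{\frac{\ln(1/\xi)}{2n}}\tag{6}$$
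for all $\rho$ with $KL(\rho,\pi)\le K$ and $\min\{\hat v(\rho),n/K\}\le v$.

Since $p\in[1,e^b]$, the product $A_zB_z$ vanishes outside $[0,b]$. Define
$$\lambda=\sqrt{\frac{15K}{nv}},\qquad\lambda_z=\lambda\max\{1,\sqrt{ve^{-z}}\},\qquad j(\rho,x)=\int_0^b\sum_{k\ge1}e^{-\lambda_zk}A_zB_z^k\,dz,$$
$$S=\sup_{KL(\rho,\pi)\le K}\big\{CE(\rho)-\mathbb E_\rho\hat L+\hat j(\rho)\big\}.$$
We have $\int_0^b\lambda_z^{-1}dz\le\Lambda/\lambda$. The variables in Lemma A.3 have nonpositive mean, by Jensen's inequality. Integrating that lemma over $z$ therefore gives
$$\mathbb E\sup_{KL\le K}\big\{\hat j(\rho)-\mathbb J(\rho)\big\}\le\frac{15K\Lambda}{\lambda n}=\lambda v\Lambda.$$
Likewise, (1) with the best $c$ gives $\mathbb E\sup_{KL\le K}\mathbb E_\rho(L-\hat L)\le b\sqrt{K/(2n)}$.

Because $0\le j\le\mathbb J$, the loss $-\mathbb E_\rho\ln p(x|\theta)-j(\rho,x)$ lies in $[-b,0]$. So changing one observation changes $S$ by at most $b/n$. By McDiarmid's inequality, with probability at least $1-\xi$,
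$$S\le\lambda v\Lambda+b\sqrt{\frac K{2n}}+b\sqrt{\frac{\ln(1/\xi)}{2n}}.\tag{7}$$

Next we show that $\hat{\mathbb J}(\rho)-\hat j(\rho)\le\lambda v\Lambda$. Put $u_z=A_zB_z/(1-B_z)^2$. From $A_z\le1-B_z$ and $1-B_z\ge e^{-z}$ we get $\sum_kA_zB_z^k\le1$ and $u_z\le e^z$. Together with $1-e^{-\lambda_zk}\le\lambda_zk$, this gives
$$\mathbb J(\rho,x)-j(\rho,x)\le\int_0^b\min\{1,\lambda_zu_z\}\,dz.$$

- Suppose $\hat v(\rho)\le v$. The integral is at most
$$\lambda\int_0^bu_z\,dz+\lambda\int_{-\infty}^{\ln v}\big(\sqrt{ve^z}-e^z\big)\,dz=\lambda\sum_kk\mathbb V_k(\rho,x)+\lambda v.$$
The function $y\mapsto y(1+b-\ln y)$ is concave and increasing on $[1,e^b]$. By Lemma 1, the sample average is therefore at most $\lambda v(1+b-\ln v)+\lambda v=\lambda v\Lambda$.

- Suppose $n/K\le v$. Then $\lambda v\ge1$, and the integral is at most
$$\lambda\int_0^{\ln v}\sqrt{ve^z}\,dz+(b-\ln v)\le2\lambda v+(b-\ln v)\le\lambda v\Lambda.$$

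Since $\Lambda\ge2$,
$$b\le\Lambda\big(1+\tfrac12\ln v\big)\le\Lambda\sqrt v.\tag{8}$$
Now $CE-\widehat{CE}\le S+\hat{\mathbb J}-\hat j$. So (6) follows from (7), (8) and $2\sqrt{15}+1/\sqrt2<8.5$.

**Step 2: all budgets.** For integers $i,l\ge1$, apply (6) with $K=2^i$, $v=\min\{2^l,e^b\}$ and failure probability $\xi2^{-i-l}$. These probabilities sum to $\xi$.

Given $\rho$ with $K_\rho\le n$, put $v_*=\min\{\hat v(\rho),n/K_\rho\}$ and $\mathcal E=\mathcal E(\hat v(\rho),K_\rho)$. Choose $i,l\ge1$ with $K_\rho\le2^i\le2K_\rho$ and $v_*\le2^l\le2v_*$. The corresponding instance of (6) applies to $\rho$ and gives
$$CE(\rho)-\widehat{CE}(\rho)\le17\,\mathcal E+b\sqrt{\frac{\ln(4v_*K_\rho)}{2n}}+b\sqrt{\frac{\ln(1/\xi)}{2n}}.$$
With $y=\ln v_*$, we have $\ln(4v_*K_\rho)\le K_\rho(2+y)$. By (8) at $v_*$, the middle term is at most
$$(2+b-y)(1+y/2)^{3/2}\sqrt{K_\rho/n}.$$
This is at most $\sqrt2\,\mathcal E$, because $(1+y/2)^3\le2e^y$. Finally, $17+\sqrt2<19$. ∎

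### A.6 Proofs of the corollaries

*Proof of Corollary 1.* The left side is at most $0$ and the sample average is at least $-b$. So the claim is trivial if $\hat v(\rho)K_\rho>n$, and we assume otherwise.

Put $u=p(x|\theta)/q(x)$, $t=\mathbb E_\rho u\ge1$, $s=ne^b$ and
$$f(x,\theta)=\frac1n+\min(u,s).$$
The function $f$ satisfies Assumption 1 with range $b'=\ln(1+n^2e^b)\le b+2\ln n+1$. We compare $f$ with $u$ in three ways.

First, $\ln\mathbb E_\rho f\le\ln t+1/n$ at every $x$.

Second, consider a sample point, where $t\le e^b$. Jensen's inequality under the measure $(u/t)\,d\rho$ gives
$$\mathbb E_\rho f\ge\mathbb E_\rho\frac{us}{u+s}\ge\frac{ts}{s+t\,v(\rho,x)}\ge\frac t{1+v(\rho,x)/n}.$$
So $\ln\mathbb E_\rho f\ge\ln t-v(\rho,x)/n$ there.

Third, at a sample point the relative second moment of $f$ is at most that of $u$. To see this, rescale $f$ to have mean $t$. Since $f/u$ is nonincreasing in $u$, the difference $f-u$ has mean zero and changes sign at most once, from positive to negative. Since $f+u$ is increasing in $u$, it follows that $\mathbb E_\rho(f-u)(f+u)\le0$.

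Theorem 4 applied to $f$ now bounds the difference between the two averages in the corollary by
$$\frac{1+\hat v(\rho)}n+19(b'+2)\sqrt{\frac{\hat v(\rho)K_\rho}n}+b'\sqrt{\frac{\ln(1/\xi)}{2n}}.$$
The first term is at most $2\sqrt{\hat v(\rho)K_\rho/n}$, and the claim follows. ∎

*Proof of Corollary 2.* By (2), with probability at least $1-\xi$,
$$CE(\hat\rho)\le F(\hat\rho)+\frac{\ln(1/\xi)}{cn}+\frac{cb^2}4.$$
Also $F(\hat\rho)\le F(\rho)$. The quantity $F(\rho)-KL(\rho,\pi)/(cn)$ is an average of i.i.d. variables in an interval of length $b$. By Theorem 2 and Lemma 1, their mean is at most $CE(\rho)+30cb(b+\frac12)(v(\rho)-1)$. Hoeffding's inequality completes the proof. ∎

### A.7 Proof of Theorem 5

Replacing $v$ by $v_*$, we may assume $vK\le n$. Put $d=\lfloor vK\rfloor$, so that $vK/2\le d\le n$.

Let $\nu$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $\Theta=\{0\}\cup\{\pm1\}^d$. For $\sigma\in\{\pm1\}^d$, set $p((j,y)|\sigma)=1/(2d)$ if $y=\sigma_j$. Set all other likelihoods on this set, including those of model $0$, to $e^{-b}/(2d)$. Each model puts its remaining mass on an extra point that $\nu$ never generates. Define
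$$\pi=\Big(1-\frac1v\Big)\delta_0+\frac1v\operatorname{Unif}\{\pm1\}^d,\qquad\rho_\sigma=\Big(1-\frac1v\Big)\delta_0+\frac1v\delta_\sigma.$$
Then $KL(\rho_\sigma,\pi)=(d\ln2)/v\le K$. Under $\rho_\sigma$, the likelihood at $(j,y)$ is a positive constant plus a nonnegative multiple of a Bernoulli$(1/v)$ variable. Its relative second moment is therefore at most $v$.

The predictive loss takes two values. It is smaller on the points with $y=\sigma_j$, by
$$G=\ln\big(1+(e^b-1)/v\big).$$
Let $S_j$ be the number of observations $(j,+1)$ minus the number of observations $(j,-1)$. Choose $\sigma_j$ to be the sign of $S_j$, with ties broken arbitrarily. Then
$$CE(\rho_\sigma)-\widehat{CE}(\rho_\sigma)=\frac{GW}{2n},\qquad W=\sum_{j=1}^d|S_j|.$$

With $\mu=n/d\ge1$, we have $\mathbb ES_j^2=\mu$ and $\mathbb ES_j^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt\mu/2$, so $\mathbb EW\ge\sqrt{nd}/2$. Cauchy–Schwarz gives $\mathbb EW^2\le nd$. By the Paley–Zygmund inequality, $W\ge\sqrt{nd}/4$ with probability at least $1/16$. On this event the gap is at least $\frac G{8\sqrt2}\sqrt{vK/n}$.

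Finally, put $a=b-\ln v\ge0$. Since $b\ge1$, we have $G\ge\ln(1+0.6e^a)\ge(2+a)/5$, where the last inequality follows by comparing values at $0$ and derivatives. As $40\sqrt2<60$, the theorem follows. ∎

### A.8 Proof of Theorem 6

Put $\epsilon=b^{3/2}\sqrt{K/n}$ and $m_*=\lceil1000b/\epsilon\rceil$. The hypotheses give $\epsilon\le b^{-1/2}\le1$ and $m_*\le2000b/\epsilon\le2000\sqrt n$. Jensen's inequality gives $\hat L_m\ge\widehat{CE}$. A problem with constant likelihood shows that $\Delta_m\ge0$.

**Large $m$ forces a large complexity term.** Use the construction of Appendix A.7 with $v=b$, which is allowed because $bK\le n$. Since $2+b-\ln b\ge b/2$, it gives $CE(\rho_\sigma)-\widehat{CE}(\rho_\sigma)\ge\epsilon/120$ with probability at least $1/16$.

At a sample point $x$, let
$$Y=\frac{1}{m\,p_{\rho_\sigma}(x)}\sum_{j=1}^mp(x|\theta_j),\qquad\theta_{1:m}\sim\rho_\sigma^{\otimes m}.$$
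Then $\mathbb EY=1$, $\operatorname{Var}Y\le b/m$ and $Y\ge e^{-b}$. The event $Y<1/2$ requires fewer than $m/(2b)$ of the draws to equal $\sigma$. By the Chernoff bound, it has probability at most $e^{-m/(8b)}$.

For $y\ge e^{-b}$ we have $y-1-\ln y\le(y-1)^2+b\,\mathbf 1_{\{y<1/2\}}$. Hence, for $m\ge m_*$,
$$\hat L_m(\rho_\sigma)-\widehat{CE}(\rho_\sigma)\le\frac bm+be^{-m/(8b)}\le\frac\epsilon{1000}+\epsilon^{-2}e^{-125/\epsilon}\le\frac\epsilon{500}.$$
Because $1/16>0.05$, the assumed property of $\Delta_m$ forces
$$\Delta_m\ge\frac\epsilon{120}-\frac\epsilon{500}\ge\frac\epsilon{200}\qquad\text{for all }m\ge m_*.$$

**Small $m$ leaves a large Jensen gap.** Consider a second problem. Let $\nu$ be supported on two points $x',x''$, with $\nu(x'')=2/m_*$. There are three models $\theta_0,\theta_1,\theta_2$. All likelihoods at the two points equal $e^{-b}/2$, except that $p(x''|\theta_1)=1/2$. The remaining mass is on an extra point. Let
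$$\rho=\Big(1-\frac1{2m_*}\Big)\delta_{\theta_0}+\frac1{2m_*}\delta_{\theta_1},\qquad\pi=e^{-K}\rho+(1-e^{-K})\delta_{\theta_2}.$$
Then $KL(\rho,\pi)=K$.

We have $n/m_*\ge\sqrt n/2000$. For large $n$, Chebyshev's inequality therefore shows that the sample frequency of $x''$ lies in $[1/m_*,3/m_*]$ with probability at least $1/2$. On this event, $\hat v(\rho)\le1+(3/m_*)\cdot2m_*=7$.

Rescale the likelihoods at $x''$ to $\{1,e^b\}$. For $m<m_*$, the $m$ draws include $\theta_1$ with probability at most $1/2$. So the expected logarithm of their average likelihood is at most $b/2$. On the other hand, for large $n$ the condition $b\ge3\ln n$ gives
$$\ln p_\rho(x'')\ge b-\ln(2m_*)\ge\frac{3b}4.$$
Consequently,
$$\hat L_m(\rho)-\widehat{CE}(\rho)\ge\frac b{4m_*}\ge\frac\epsilon{8000}\qquad\text{for all }m<m_*.$$
Together with the lower bound on $\Delta_m$ for $m\ge m_*$, this proves the theorem for the second problem. ∎
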